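\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb}

\def\Q{{\cal Q}}
\def\A{{\cal A}}
\newcommand{\statement}[2]{\bigskip\noindent{\bf #1:} {\em #2}\bigskip}

\begin{document}

\title{Multipartite Secret Key Distillation\\ by Parities Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Masanes and Ac\'\i n introduced a family of distributions of $n$
bits shared with an eavesdropper, and determined which groups of
parties can distill a secret key from it when the remaining parties
stay silent. We give an elementary proof of their criterion. When it
holds, one parity gives an almost perfect secret bit, and row and
column sums of such bits give a key at a positive rate. The protocol
is explicit and deterministic, and the union bound replaces the
coding theorem used before. When the criterion fails, the
eavesdropper guesses the key as well as one of the groups does. The
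same lemmas give the formation criterion for this family, and hence
multipartite bound information.
\end{abstract}

\section{Introduction}

A cryptographic scheme is {\em information-theoretically secure} if
it withstands an adversary of unlimited computing power. Encryption
of this kind consumes a secret key \cite{Shannon}, and a key cannot
be created by local operations and public communication (LOPC). It
can, however, often be distilled from noisy and partly secret
correlations \cite{Maurer,MW}. Gisin and Wolf \cite{GW} asked whether
there are correlations that cost secrecy to create and yield no key.
This {\em bound information} was found for three parties by Ac\'\i n,
Cirac and Masanes \cite{ACM}, and recently for two by Pauwels, Gisin
and Renner \cite{PGR}.

Masanes and Ac\'\i n \cite{MA} placed the tripartite example in a
family $P_\Omega$, modelled on quantum states of D\"ur and Cirac
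\cite{DC}. Their main result, Theorem 5 of \cite{MA}, decides whether
any given groups of parties can distill a key from $P_\Omega$. They
reach it by way of bipartitions and multipartitions. The protocol is
a filter, followed by Maurer's repeated code, followed by the coding
theorem of Csisz\'ar and K\"orner \cite{CK}, extended to several
receivers. The converse rests on the intrinsic information bound
\cite{MW}. We know of no other proof of the multipartite statement.

In this work we prove the theorem directly in its general form, with
positive rate and strong secrecy, and without either of these
information-theoretic results. The main observation is that the
parties need not find a block of data that is hidden from the
eavesdropper. They can add up so many blocks that one of them is
hidden, and still so few that none contains an error. The criterion
of \cite{MA} says exactly that there is room for both. This gives one
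secret bit, and a step on square arrays then turns it into a positive
rate. The only result we quote is Pinsker's inequality, which serves
once, to convert the usual definition of secrecy into a bound on
guessing.

The ingredients have precedents. Selecting repeated blocks is due to
Maurer \cite{Maurer}, and hiding a bit in a parity to Wyner
\cite{Wyner}. The two are combined in circuit polarization
\cite{SV,HR}, and our choice of the number of blocks is the one
familiar from AND--OR amplification \cite{Valiant}. For two parties,
related thresholds appear in \cite{MW,Hol,GGK}, and \cite{GGK} shows
by information-theoretic means that one good bit implies a positive
rate. Iterating row and column checks of growing size is Elias's idea
\cite{Elias}. Its closest relative here is the entanglement
distillation scheme of Pattison et al.\ \cite{Pattison}, which builds
on \cite{YK} and uses codes that, like ours, are invariant under a
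global flip. In the converse we keep the map that \cite{MA} applies
to the eavesdropper's data, and combine it with the standard
rectangle property of protocols \cite{KN}.

\subsection{Examples}

Two examples from \cite{MA} show what the criterion can express. We
verify them in sections \ref{exconstr} and \ref{binf}.

{\bf Example 1.} Given $2\leq t<n$, separated parties obtain a key
exactly when more than $t$ of them take part.

{\bf Example 2.} Three parties share a distribution that LOPC cannot
create, and no two of them obtain a key, even if the third helps.

\section{Multipartite secret correlations}

Honest parties $\A_1,\ldots,\A_n$ and an eavesdropper, Eve, hold $L$
independent realizations of $(A_1,\ldots,A_n,E)$. We write
$A=(A_1,\ldots,A_n)$. Let $\Q_1,\ldots,\Q_m$, with $m\geq2$, be
disjoint nonempty groups of parties. The members of a group pool
their data, and parties outside all groups are silent. The groups may
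use private randomness and an authenticated public channel. If $C$ is
the transcript, Eve's {\em view} is $V=(E^L,C)$.

Each group $\Q_j$ ends with an output $K_j$. As in \cite{MA}, the
goal is that, for some uniformly distributed $X$,
\begin{equation}
\label{key}
\begin{gathered}
\Pr[K_1=\cdots=K_m=X]>1-\epsilon,\\
I(X:V)<\epsilon .
\end{gathered}
\end{equation}
A key is {\em distillable at rate} $\rho>0$ if, for every
$\epsilon>0$ and all large $L$, this can be achieved with $X$ at
least $\rho L$ bits long.

Our protocols have a stronger property, which is easier to work with.
We say that a protocol yields an {\em $\epsilon$-key of length $k$}
if there is an event of probability at least $1-\epsilon$, called
{\em success}, conditioned on which the outputs are equal, uniform on
$\{0,1\}^k$ and independent of $V$. The parties need not know whether
they have succeeded. Let $X$ be $K_1$ in case of success and a fresh
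uniform string otherwise. Then $X$ is uniform, $I(X:V)=0$, and all
outputs equal $X$ with probability at least $1-\epsilon$.

\section{The Masanes--Ac\'\i n family}

\subsection{Notation and definitions}

Sums of bit strings are taken bitwise modulo two, and $\bar x$ is the
complement of $x$. Let $\Omega$ be a probability distribution on
$\{0,1\}^n$ with $\Omega(x)=\Omega(\bar x)$. Under $P_\Omega$ the
string $A$ has law $\Omega$, and
\[
E=\begin{cases}
\bot & \text{if $A=0\ldots0$ or $A=1\ldots1$,}\\
A & \text{otherwise.}
\end{cases}
\]
A string $x$ has {\em pattern} $z\in\{0,1\}^m$ if, for every $j$, all
members of $\Q_j$ hold the bit $z_j$. If some group holds both
values, $x$ has no pattern. Put
\[
a=\Omega(0\ldots0),\qquad w(z)=\Pr[A\text{ has pattern }z].
\]
Clearly $w(z)=w(\bar z)$, and $w(z)\geq a$ if $z$ is constant. The
criterion to be proved is
\begin{equation}
\label{crit}
w(z)<a\quad\text{for every non-constant }z .
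\end{equation}

To recover the notation of \cite{MA}, number the parties so that
$\A_n\in\Q_m$. Then $a=\Omega_{[0]}$, the non-constant patterns
$z=[z']0$ label the nontrivial bipartitions of the groups, and
$w(z)=\sum_{[s]\sim[z']}\Omega_{[s]}$. Lemmas 3 and 4 of \cite{MA}
are the cases in which nobody is silent.

\subsection{One secret bit}

\statement{Lemma 1}{If \eqref{crit} holds, then for every
$\epsilon>0$ the groups can obtain an $\epsilon$-key of length one.}

{\em Proof:} Take $M=\lceil Na^{-N}\rceil$ blocks of $N$
realizations. For each block, each group announces whether all the
bits it holds in that block are equal. A block is {\em accepted} if
every group says yes, so each group has a single value on an accepted
block. Each group outputs the sum of its values over the accepted
blocks.

Call a block {\em pure} if all its $nN$ bits are equal. This has
probability $2a^N$. Call it {\em discordant} if it is accepted but
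two groups have different values. This has probability at most
$2^mb^N$, where $b<a$ is the largest $w(z)$ with $z$ non-constant.
Let success mean that some block is pure and none is discordant. The
probability of failure is at most
\begin{multline*}
(1-2a^N)^M+M2^mb^N\\
\leq e^{-2N}+2^m(N+1)(b/a)^N,
\end{multline*}
which tends to zero as $N$ grows.

In case of success the outputs agree. Now complement all bits of the
first pure block. This is an involution of the success event that
preserves probabilities. It changes neither Eve's symbols nor the
announcements, and it flips the output. Given success, the output is
therefore uniform and independent of Eve's view. $\Box$

\bigskip

Lemma 1 already gives keys of any length and any accuracy. The next
step is needed only to keep the rate positive.

\subsection{Squaring the error}

\statement{Lemma 2}{Let $r\geq4$ be even. From $r^2$ independent runs
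of a protocol for an $\epsilon$-key of length $k$, the groups can
obtain an $r^4\epsilon^2$-key of length $r(r-2)k$.}

{\em Proof:} Each group arranges its $r^2$ outputs in an $r\times r$
array. Let $Y$ be the array of $\Q_1$, and let the {\em corner} of an
array be what is left after deleting its last row and column. Group
$\Q_1$ announces the row and column sums of $Y$. A group whose own
sums differ in exactly one row and one column adds the row
discrepancy to the entry where these cross. Each group then outputs
the $r(r-2)$ strings obtained by adding the first entry of its corner
to each of the other entries of its corner.

Let success mean that at most one run fails. Its probability is at
least $1-r^4\epsilon^2$. In that case every array differs from $Y$ in
at most one entry, and equals $Y$ after the correction.

For secrecy, condition on which run failed, if any, on its entry in
$Y$, and on Eve's views of all the runs. The other entries of $Y$ are
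then independent and uniform. Imagine adding one fresh uniform string
to all $r^2$ entries. This makes the whole array uniform. It changes
neither the output nor, since $r$ is even, the announced sums. So we
may assume that $Y$ is uniform. Any change of the corner can be
offset in the last row and column so as to preserve all the sums.
Hence the corner, and with it the output, is uniform given the sums.
$\Box$

\subsection{When Eve can guess}

The converse needs two facts. The first is the map of \cite{MA}.

\statement{Lemma 3}{If $w(z)\geq a$ for all $z$, there is a channel
$E\to F$ such that the data of the $m$ groups are independent given
$F$.}

{\em Proof:} If $E$ is a string with a non-constant pattern $z$, set
$F=\bot$ with probability $a/w(z)$, reading $0/0$ as $0$. In all
other cases set $F=E$. A value $F\neq\bot$ determines all the data.
On the event $F=\bot$ the string $A$ has a pattern, and each pattern
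occurs with the same weight $a$. So the groups then hold independent
uniform bits. $\Box$

\statement{Lemma 4}{Two sides, whose data are independent given a
variable $W$, run an LOPC protocol with transcript $C$ and outputs
$K$ and $K'$. Then there is a function $g$ with}
\vspace{-\bigskipamount}
\[
\Pr[g(W,C)=K]\geq\Pr[K=K'].
\]

{\em Proof:} Count private randomness as data. The transcript equals
$c$ exactly when each side, on seeing the earlier messages of $c$,
would send its own messages of $c$. This is one condition on each
side's data. Therefore the data, and hence $K$ and $K'$, are
independent given $(W,C)$. Conditionally on $(W,C)$,
\begin{align*}
\Pr[K=K']&=\sum_y\Pr[K=y]\Pr[K'=y]\\
&\leq\max_y\Pr[K=y].
\end{align*}
Let $g(W,C)$ be a maximizing $y$, and average. $\Box$

\subsection{The distillation criterion}

\statement{Theorem 5 (Masanes and Ac\'\i n)}{If \eqref{crit} holds,
the groups $\Q_1,\ldots,\Q_m$ can distill a key from $P_\Omega$ at a
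positive rate. If it does not hold, no protocol on any number of
realizations achieves \eqref{key} with $\epsilon\leq1/16$ and $X$
taking two or more values.}

{\em Proof:} Assume \eqref{crit}. Lemma 1 gives a $4^{-8}$-key of
length one from some number $L_0$ of realizations. Apply Lemma 2
repeatedly, with $r=4,8,16,\ldots$ The step with parameter $r$
receives an $r^{-8}$-key, by induction, because
$r^4r^{-16}\leq(2r)^{-8}$ for $r\geq4$. It multiplies the number of
key bits per realization by $1-2/r$, and
\[
\prod_{r=4,8,\ldots}\Big(1-\frac2r\Big)
\geq\frac12\Big(1-\frac14-\frac18-\cdots\Big)=\frac14 .
\]
Given $L\geq L_0$, take the last of these protocols that needs at
most $L$ realizations, say the one entering step $r$, and run it as
often as $L$ allows. There are fewer than $r^2$ runs, and they use at
least $L/2$ realizations. Together they give an $r^{-6}$-key of
length at least $L/(8L_0)$, and $r\to\infty$ as $L\to\infty$.

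Now assume $w(z)\geq a$ for some non-constant $z$. Merge the groups
into two sides according to the bits of $z$. For these two sides the
patterns $01$ and $10$ have weight $w(z)\geq a$, so Lemma 3 applies.
Eve can thus turn $E^L$ into a variable $F^L$ given which the sides
are independent. Suppose \eqref{key} holds. By Lemma 4 she guesses
the output of one side with probability above $1-\epsilon$, and hence
$X$ with probability above $1-2\epsilon\geq7/8$. But by Pinsker's
inequality the law of $(X,V)$ is within variation distance
$\sqrt{I(X:V)}$ of the product of its marginals. So she guesses $X$
with probability at most $1/2+\sqrt\epsilon\leq3/4$, a contradiction.
$\Box$

\bigskip

{\bf Remark (helpers).} Suppose only a set $T$ of at least two groups
is to receive the key, and the other groups help by talking. Then
Theorem 5 holds with \eqref{crit} required only for those $z$ that
are non-constant on $T$. Indeed, in Lemma 1 only discord within $T$
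matters, and Lemma 2 is run within $T$. In the converse, such a $z$
puts a member of $T$ on each side.

\subsection{Formation by public communication}

We say that $P_\Omega$ can be {\em formed by LOPC} if its information
of formation \cite{RW} vanishes, in the following sense. For
arbitrarily large $L$, the $n$ parties start from a common secret
string $R$ of $o(L)$ bits and produce $A^L$ with transcript $C_0$.
The law of $(A^L,C_0)$ must be within variation distance $o(1)$ of a
{\em target} law, in which $(A^L,E^L)$ has law $P_\Omega^L$ and $C_0$
is obtained from $E^L$ by a channel.

\statement{Theorem 6 (Masanes and Ac\'\i n)}{$P_\Omega$ can be formed
by LOPC if, and only if, $\Omega(x)\geq a$ for every $x$.}

{\em Proof:} If the inequalities hold, apply Lemma 3 with each party
as a group. One party samples $F$ and broadcasts it, and each party
samples its bit given $F$. This is exact and uses no secret bits.

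Suppose instead that $\Omega(x)<a$ for some $x$ and that formation is
possible. Split the parties into two sides according to $x$. After
the formation protocol let them run the protocol of Theorem 5, of
rate $\rho>0$, with transcript $C$ and outputs $K,K'$. These agree
with probability $1-o(1)$ under the target law, and so under the
actual law. The sides start out independent given $R$. By Lemma 4,
$K$ lies with probability $1-o(1)$ in the list of the $2^{o(L)}$
strings $g(s,C_0,C)$, where $s$ ranges over the values of $R$. This
event depends only on $(K,C_0,C)$, so it has probability $1-o(1)$
under the target law too. There, however, $K$ equals with probability
$1-o(1)$ a uniform string of at least $\rho L$ bits that is
independent of $(C_0,C)$. The event thus has probability at most
$2^{o(L)-\rho L}+o(1)$, a contradiction. $\Box$

\subsection{Construction of the first example}
\label{exconstr}

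Set $\Omega(x)=2^{t-n}a$ for every non-constant $x$, with $a$ fixed
by normalization. If $m$ separated parties take part, each
non-constant pattern has weight $2^{n-m}2^{t-n}a=2^{t-m}a$. So
\eqref{crit} holds exactly when $m>t$.

\section{Bound information}
\label{binf}

A distribution has bound information if it cannot be formed by LOPC
and no two parties can distill a key from it, even with public help
from the others. By Theorem 6 and the remark on helpers, $P_\Omega$
has bound information if, and only if,
\begin{itemize}
\item[(i)] $\Omega(x)<a$ for some $x$, and
\item[(ii)] for all $i\neq j$ there is an $x$ with $x_i\neq x_j$ and
$\Omega(x)\geq a$.
\end{itemize}

\subsection{Existence}

Example 2 is the distribution of \cite{ACM}, given in the middle
column below. Each entry is the probability of either string in its
row.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
$x$ & Example 2 & Mixture\\ \hline\hline
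$000$, $111$ & $1/6$ & $1/6$\\ \hline
$100$, $011$ & $0$ & $1/9$\\
$010$, $101$ & $1/6$ & $1/9$\\
$001$, $110$ & $1/6$ & $1/9$\\ \hline
\end{tabular}
\end{center}
The string $100$ gives (i). Every pair of parties is separated by
$010$ or $001$, which gives (ii).

\subsection{Activation}

The three cyclic shifts of Example 2 all have bound information.
Their equal mixture, in the last column, satisfies \eqref{crit} with
the three parties apart, so it yields a tripartite key at a positive
rate. Telling Eve which shift was used changes nothing, since she can
simulate this label from $E$. This is the activation found in
\cite{ACM}.

\section{Conclusions}

The threshold of Masanes and Ac\'\i n comes from comparing two
waiting times. A hidden block appears after about $a^{-N}$ trials,
and an erroneous one after about $b^{-N}$. A parity taken between
these times is both secret and shared. The passage to a positive rate
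is a separate step that uses no property of $P_\Omega$. The rate
obtained in this way is small, and we make no claim about the optimal
one.

\section*{Appendix: Comparison with the repeated code protocol}

This appendix is not used in the proofs. The analysis in \cite{MA}
shows that, after the repeated code, an accepted block is almost
always hidden from Eve. That is correct when nobody is silent. With
silent parties there are also realizations in which all the groups
agree, a silent party differs, and Eve knows everything. These are
missing from the filtered distribution displayed in the proof of
Theorem 5 of \cite{MA}.

For instance, let $n=3$, $a=1/4$ and $\Omega(x)=1/12$ for
non-constant $x$, and let $\A_3$ be silent. Then $w(01)=1/6<a$, so a
key can be distilled. But $w(00)=1/3$, and an accepted block of
length $N$ is hidden from Eve with probability at most $(3/4)^N$. The
original route therefore needs a further estimate, comparing this
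small probability with the cost of error correction. In Lemma 1 such
blocks need no attention, since they only add a known common bit to
the parity.

\end{document}
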